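# Three Registers Reproduce Every Comparison Method for Generating Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any algorithm that draws independent deviates from a continuous distribution, learns about them only by comparisons, and with probability one delivers one of them. Its output distribution is reproduced exactly by a finite automaton that stores three deviates and has no counter and no other source of randomness. This covers Monahan's power series densities with computable coefficients, and every computable positive continuous density on [0, 1]. Two stored deviates, the number used by von Neumann, are not enough to reproduce every such algorithm. The automata constructed have infinite expected running time, which is in general unavoidable.

**1. Introduction.** Von Neumann [12] obtains the fractional part of an exponential deviate from a fixed flowchart, which holds two uniform deviates and compares them with new ones. Forsythe [3] and Monahan [8] reach other distributions by adding equipment. For a density proportional to Σ aₙ(−x)ⁿ, Monahan keeps a counter n and draws Bernoulli deviates with probabilities aₙ/aₙ₋₁. He observes that in the exponential case these deviates can be read off from the comparisons, and regards this as special to that case. It is shown here that, for computable coefficients, one more register than von Neumann's replaces all of this equipment.

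Let Y₁, Y₂, … be iid with a continuous df F. A *comparison algorithm* is a Turing machine with fair coins that may draw the Y's, keep all of them, ask which of two is larger, and deliver one of them as its output X. It *generates* f if it halts with probability one and F(X) has density f. This property does not depend on F.

A *k-register automaton* has finitely many states and k registers, initially holding Y₁, …, Y_k. In one move it draws the next Y. According to its state and the relative order of Y and the registers, it changes state and either discards Y or overwrites one register with it. In a final state it delivers a named register. It has no coins. Von Neumann's method is a two-register automaton.

**Theorem 1.** *Let f be a probability density on (0, 1). Suppose that there are integers a, b ≥ 0 and a computable sequence of continuous functions 0 < f₁ ≤ f₂ ≤ ⋯ on [0, 1] such that*

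(1) ω(x)f_j(x) → f(x) almost everywhere, where ω(x) = xᵃ(1 − x)ᵇ.

*Then a three-register automaton generates f. Every density generated by a comparison algorithm satisfies this hypothesis.*

**Theorem 2.** *Suppose that a two-register automaton generates f. Its moves may even be randomized with arbitrary fixed real probabilities. Then there are C, α > 0 such that*

(2) Pr(|F(X) − ½| ≤ η) ≤ Cη^α for all η > 0.

*Some comparison algorithm violates (2) for every C and α. Hence three is the least number of registers that reproduces every comparison algorithm.*

The closest earlier constructions are those of Flajolet, Pelletier and Soria [2], who realize many special functions by combining von Neumann's idea with counters, stacks and stored uniforms. Mossel and Peres [9] show that a finite automaton reading a coin of unknown bias realizes only rational functions of the bias. Simulation of counter machines with a small total probability of error is known for stochastic chemical reaction networks [11], as is correction of such errors in the limit [1]. From this literature come the idea of summable errors, Minsky's coding of counters by prime exponents [7], and the successive approximation of a remainder used by Keane and O'Brien [5]. The additional difficulties here are that the output law must be exact, and that the same three registers must both compute and hold the output.

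Sections 2 and 3 store an integer in the logarithm of one register and compute with it, with occasional errors. Section 4 gives an acceptance test that can be peaked at any point and leaves this register intact. In Section 5 the program calculates the effect of its own errors and makes up the difference. Theorem 2 is proved in Section 6, and Section 7 gives examples.

**2. Arithmetic by Comparisons.** In Sections 2–5, F is the standard exponential df, C and c are positive absolute constants, U ≍ V means cV ≤ U ≤ CV, and m = 1000. Registers can be renamed by a change of state.

To *reset* a register is to store a fresh deviate in it. To *advance* it is to draw until a deviate exceeds it, and to store that deviate. This adds an independent exponential variable. After a reset, repeated advances therefore run through a Poisson process of rate one.

Comparing pairs of fresh deviates with a register until the two answers differ gives a fair coin [12], and hence coins of any rational bias. If a register holds a, a fresh deviate exceeds it with probability e⁻ᵃ. Counting Poisson points below a, by means of a free register, gives an event of probability e⁻ᵃaⁱ/i! for any fixed i. Given two experiments, one can repeatedly try one chosen at random until there is a success. The result is a coin whose odds are the ratio of the two success probabilities, so common factors cancel. From registers holding a and b, this gives coins with odds

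e^{−ia} : e^{−jb},  κbⁱ : aʲ,  be⁻ᵃ : 1,

for fixed positive integers i, j and rational κ > 0. The first kind does not disturb the third register.

*Algorithm S.* (A register holds b.)

1. Reset a free register, and call its content a.
2. Toss 2m coins with odds e⁻ᵃ : e⁻ᵇ (to *copy* b), e⁻²ᵃ : e⁻ᵇ (to *halve* b), or be⁻ᵃ : 1 (to take the *logarithm* of b).
3. Unless the first m − 1 are heads and the other m + 1 are tails, go to 1.

Write the result as b + Z, b/2 + Z or ln b + Z. Put ρ = 1/(1 + eᶻ), or ρ = 1/(1 + e²ᶻ) for halving. The density of Z is proportional to e⁻ᶻρ^{m−1}(1 − ρ)^{m+1}, restricted to a > 0. It is at most Ce^{−m|z|}, provided b ≥ 1 in the case of the logarithm. For copying, the unrestricted density is proportional to [ρ(1 − ρ)]ᵐ and is symmetric.

Repeated halving of B₀ gives B_j = 2⁻ʲB₀ + E_j, with E_j = Σ_{i≤j} 2^{i−j}Z_i. By convexity,

(3) E exp(m|E_j|/4) ≤ C.

The sequence B_j returns to a bounded set infinitely often, so it eventually falls below any given positive number.

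Powers are obtained as the equilibrium of a random walk.

*Algorithm P.* (A register holds b. The target is T = (κbⁱ)^{1/j}.)

1. Reset a second register, and call its content a.
2. With probability e^{−mb}, stop.
3. Choose "up" or "down" with odds Tʲ : aʲ.
4. Copy a by Algorithm S until the copy lies on the chosen side of a. Call the copy a and go to 2.

This uses three registers and preserves b.

**Lemma 1.** *If T exceeds an absolute constant, the result a satisfies*

Pr(|a − T| > v√T) ≤ CTe⁻ᵛ + 2T²e^{−mb} *for all v > 0.*

*Proof.* Let δ = T^{−1/2} and V(a) = exp(δ|a − T|). An upward step has a fixed mean size μ > 0. A downward step has mean size at most μ, and μ − O(e⁻ᵃ) if a ≥ 1.

Suppose that |a − T| ≥ M√T, where T ≥ M². The probability of stepping toward T exceeds that of stepping away by

|aʲ − Tʲ|/(aʲ + Tʲ) ≥ |a − T|/(a + T) ≥ Mδ/3.

The steps have exponential tails, and those longer than √T contribute O(e^{−√T}) to the following ratio. Expansion to second order gives, for the next position a′,

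E V(a′)/V(a) ≤ 1 − μMδ²/3 + Cδ² ≤ 1 − 1/T,

if M is a large absolute constant. For the remaining a, E V(a′) ≤ C.

Initially E V ≤ Ce^{√T}. After n ≥ T² steps, therefore, E V ≤ C(1 − 1/T)ⁿe^{√T} + CT ≤ CT. The stopping time is independent of the walk, and is less than T² with probability at most 2T²e^{−mb}. Markov's inequality completes the proof. ∎

**3. Counters in One Register.** Following [7], represent counters c₁, …, c_r by the integer

N = p₁^{c₁} ⋯ p_r^{c_r} g,

where p₁ = 2, …, p_r are the first r primes and the *cofactor* g is prime to them. An instruction is an increment, a decrement (ignored at zero), a zero test or a fair coin toss. It replaces N by λN, where λ is pᵢ, 1/pᵢ or 1. To determine λ and the next instruction, it suffices to know N modulo p₁⋯p_r. The number r will be an absolute constant.

Let L be a large integer. The *level* of a register A is

y = max(1, (log₂ A)/L).

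The register is *settled at* an integer N ≥ 1 if |y − N| < ¼.

*Algorithm C.* (One instruction.)

1. Advance A 2ᴸ times.
2. Set B ← A² by Algorithm P.
3. Halve B until B < A. Write the number of halvings as n = LN + d, with −L/2 ≤ d < L/2. The states keep n modulo Lp₁⋯p_r, which determines d, λ and the next instruction.
4. Set B ← (2⁻ᵈA)^λ by Algorithm P, and exchange the names A and B.

Let y and y′ be the levels before and after. Call the step *accurate* if, for some integer N ≥ 1 with |N − y| < ¾, it acts as the instruction prescribes for N and ends with |y′ − λN| < ¼. Otherwise it is a *fault*. From a settled register, accurate steps execute the program correctly.

**Lemma 2.** *For large L, whatever the past, a step begun at level y is a fault with probability at most exp(−2^{c₀Ly}). Here c₀ ∈ (0, 1) is absolute.*

*Proof.* Let a be the content of A after step 1. By Chernoff's bound, |log₂ a − Ly| ≤ 2 except with probability 2exp(−c2^{Ly}). (A lower bound on the added amount is needed only when y = 1.)

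By Lemma 1 and (3), the following hold except with probability e^{−ca}: step 2 is correct within a factor 2, and |E_j| ≤ a/4 for all j ≤ log₂ a + 3. Then |n − log₂ a| ≤ 3. Hence N ≥ 1 and |N − y| ≤ ½ + 5/L < ¾.

The target T in step 4 now satisfies |log₂ T − λLN| ≤ 3λ, so aᶜ ≤ T ≤ a^C. By Lemma 1 it is attained within a factor 2, except with probability exp(−aᶜ). In that case |y′ − λN| ≤ (3λ + 1)/L < ¼. ∎

Every loop in the program below has the form "while c > 0, execute a body that does not change c, then decrement c." Such programs compute all primitive recursive functions [6]. By induction on the nesting of loops, they finish from any instruction, with any counter values and any coin outcomes. In particular,

(4) *an unbroken run of accurate steps of the program never repeats a pair (instruction, N).*

**4. The Generator.** The automaton depends on the index e of a Turing machine, which will be chosen in Section 5. Fix an integer R ≥ 6/c₀. Let Λ ≥ e be a large integer, and put

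L = RΛ,  τ_k = 2^{Λ2ᵏ},  ℓ_k = 2^{τ_k}  (k ≥ 0).

Here and below, "large" means larger than an absolute constant.

Suppose that machine e, on input j ≥ 1, outputs a polygonal function φ: [0, 1] → (0, 1] with rational vertices. Let k_j be the least number k = 2ʲ3ˢ such that the computation takes at most s steps and

2⁻ᵏ ≤ φ,  |φ′| ≤ kφ.

Call k_j *active* and put φ_{k_j} = φ. All other k are *idle*. Whether k is active, and φ_k if it is, are primitive recursive in (e, k).

Let W_k be the set of integers t with 5/4 ≤ (t/τ_k)⁵ ≤ 7/4. For t ∈ W_k put

θ_t = 7/2 − 2(t/τ_k)⁵,  M_t = exp[t(2 + 2θ_t − θ_t²)/8].

The θ_t lie in [0, 1], have spacings ≍ 1/τ_k, and come within C/τ_k of both ends. For active k, let n_k(t) be an integer within a factor 2 of φ_k(θ_t)M_t/√τ_k. For idle k, let n_k(t) = 0. Since e^{τ_k/4} ≤ M_t ≤ e^{0.42τ_k}, such integers exist and Σ_t n_k(t) < ℓ_k.

The counter program reads k = c₁, clears the other counters, and tosses τ_k coins. It then chooses

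- t = τ_{k+1} and no test, with probability 1/ℓ_k;
- each t ∈ W_k and a test, with probability n_k(t)/ℓ_k;
- t = τ_k and no test, otherwise.

It finishes with c₁ = s, where |ln(L2ˢ) − t| ≤ 1, and with the other counters zero.

Given the coins, all of this is primitive recursive in (k, e, Λ, R), since only rational approximations are required. Thus one fixed program serves, with e, Λ and R loaded by increments. The number of counters is absolute and the length is O(L). When a counter is moved, its destination is incremented first, so that the sum of the counters never falls below k.

*Algorithm R.* (One pass through these steps is a *round*.)

1. Run the program on register A by Algorithm C.
2. Replace A by its logarithm, twice. If no test was chosen, go to 6.
3. Set B ← A⁶ by Algorithm P. Halve B until B < A.
4. Store a fresh candidate X in the third register, and let x = F(X). Advance B until it exceeds A, and at each new value below A reject with probability 1 − x. Then reset B, advance it until it exceeds A, and at each value below A reject with probability (1 + x + x²)/8. On any rejection go to 6.
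5. The test is *passed*. With probability ω(x), deliver X and stop.
6. Replace A by A^R using Algorithm P. Perform Algorithm C once with λ = 1, and go to 1.

The probabilities in steps 4 and 5 come from fair coins and comparisons of fresh deviates with X. So this is a three-register automaton, and it can be computed from e and Λ. Steps 3–5 leave A unchanged. By Poisson thinning, given A, B and x, the test is passed with probability

(5) exp[−(A − B)(1 − x) − A(1 + x + x²)/8].

Suppose that step 1 ends settled at 2ˢg, and put u = t + ln g. Then ln A lies between eᵘ/6 and 3eᵘ. The first logarithm lies in [e^{u−2}, e^{u+2}] except with probability C exp(−ceᵘ). Hence, after step 2,

(6) Pr(|A − u| > v) ≤ Ce^{−mv} for 0 ≤ v ≤ u.

**Lemma 3.** *Suppose that step 1 chooses a test with t ∈ W_k and ends settled at 2ˢ. Given x, the probability of passing is*

≍ M_t⁻¹ exp[−t(x − θ_t)²/8].

*Proof.* Let 2ⁿ = 2τ_k⁵ and β = t⁵/2ⁿ, so that 5/8 ≤ β ≤ 7/8 and 1 − β = (1 + 2θ_t)/8. The stated quantity is exactly (5) at A = t, B = βt. It is at least e^{−t/2}.

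Put Δ = A − t, and let B₀, B₁, … be the values in step 3, with the halving imagined to continue indefinitely. Let G be the event

|Δ| ≤ t/200,  |B₀ − A⁶| ≤ A⁵,  |E_j| ≤ t/50 for j ≤ n.

By (6), Lemma 1 and (3), Pr(Gᶜ) ≤ e⁻ᵗ. On G,

|2⁻ⁿB₀ − βt| ≤ 7|Δ| + 2.

Thus B_n ≤ 0.93t + 2 < A, whereas B_j ≥ 1.16t − 4 > A for j < n. The halving therefore stops at n, and the exponent in (5) differs from its value at (t, βt) by at most

Ξ = 9|Δ| + |E_n| + 2.

By (3), (6) and the Cauchy–Schwarz inequality, E[e^Ξ; G] ≤ C. This gives the upper bound. It also shows that G ∩ {Ξ ≤ C′} has probability at least ½ for a suitable absolute C′, which gives the lower bound. ∎

A round is *at stage k* if it begins with A settled at 2ᵏ. Let Q(x) be the probability that a round passes a test, given the past at its beginning and given that its candidate, if one is drawn, has F(X) = x. The round delivers an output with subprobability density ω(x)Q(x).

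**Lemma 4.** *Every round ends with probability one. Moreover, whatever the past:*

(i) *A round at stage k is followed by one at stage k + 1 with probability within ℓ_k⁻² of 1/ℓ_k. It is followed by a round at neither stage k nor stage k + 1 with probability at most ℓ_k⁻².*

(ii) *At an active stage k, Q ≍ φ_k/ℓ_k. At an idle stage k, Q ≤ ℓ_k⁻².*

(iii) *From the beginning of any round, the automaton almost surely halts or reaches some stage. The expected sum of sup Q over the rounds before this is at most C.*

*Proof.* By (4) and Lemma 2, from any point of step 1 the program finishes without a further fault with probability at least ½. All the other operations end almost surely. Hence so does the round.

Let a round begin settled, with c₁ = k and cofactor g. Until a fault occurs, N ≥ 2ᵏg throughout step 1. By (4), a fault occurs in that step with probability at most

CL Σ_{N ≥ 2ᵏg} exp(−2^{3ΛN}) ≤ e^{−5τ_k}/g.

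If there is none, count it also as a fault when step 2 ends outside [u/2, 2u], or when the power in step 6 is wrong by more than a factor 2. Without these faults, the level y′ after that power satisfies

(7) |Ly′ − R log₂ u| ≤ R + 1.

By (6) and Lemmas 1 and 2, each of these two faults, and a fault in the final use of Algorithm C, has probability at most e^{−5u}. The whole round thus has a fault with probability at most ℓ_k⁻²/g.

Suppose that there is no fault and no delivery. Let k′ = k + 1 if t = τ_{k+1}, and k′ = k otherwise. If u ≤ 4τ_{k′}, then (7) gives |y′ − 2^{k′}| ≤ (3R + 1)/L < ¼, and the next round is at stage k′. This is always the case when g = 1, which proves (i). If u > 4τ_{k′}, then ln g ≥ u/2, and (7) shows that the next round begins settled at an integer at most g/2.

The idle case of (ii) follows from the bound on faults. In the active case, step 1 is free of faults and chooses a test with a given t with probability between n_k(t)/ℓ_k − ℓ_k⁻² and n_k(t)/ℓ_k. By Lemma 3, these cases contribute to Q(x) an amount

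≍ ℓ_k⁻¹ τ_k^{−1/2} Σ_{t∈W_k} φ_k(θ_t) exp[−t(x − θ_t)²/8] ≍ φ_k(x)/ℓ_k.

The last step uses the spacing of the θ_t and the bound |ln φ_k(θ) − ln φ_k(x)| ≤ √τ_k |θ − x|. Faults add at most ℓ_k⁻² ≤ φ_k(x)/ℓ_k.

For (iii), follow the rounds until the automaton halts, reaches a stage, or completes a round containing a fault. Only the first of these rounds can begin unsettled. By Lemma 2 and the estimates above, that round has a fault with probability at most ¼. The cofactors of the settled rounds at least halve from each to the next, so there are finitely many of them, and their fault probabilities sum to at most 2ℓ₀⁻². By (5), a round with cofactor g has

Q ≤ e^{−(ln g)/16} + 1/g ≤ 2g^{−1/16}.

The sequence therefore has Σ sup Q ≤ C, and it ends in a fault with probability at most ½. After a fault, repeat the argument. ∎

**5. Making the Distribution Exact.** Call the second event in Lemma 4(i) a *slip*, and put η_k = Σ_{i≥k} 2/ℓ_i. An unbroken stay at stage k lasts at most 2ℓ_k rounds on average. So from stage k the probability of ever slipping is at most η_k ≤ ½. From any starting point, the expected number of slips is at most 1.

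Two stays at the same stage are separated by a slip. The expected number of rounds at stage k is thus at most 4ℓ_k. Since there are finitely many slips, Lemma 4 also shows that

(8) *almost every run that does not halt eventually passes through all sufficiently large stages in order.*

For active k, let D_k(x) be the expected sum of Q(x) over the rounds at stage k. Let σ(x) be the expected sum over the rounds at no active stage. The output has subprobability density

(9) ω(x) [σ(x) + Σ_{k active} D_k(x)].

By Lemma 4, the rounds from any given round onward contribute at most C to σ, and at most C to each D_k. If the given round is at a stage ≥ l, they contribute at most Cη_l to σ and to each D_k with k < l. The first round is at stage 0 except with probability at most exp(−2ᴸ). Hence, for an absolute integer C₁ ≥ 1,

(10) σ ≤ C(η₀ + exp(−2ᴸ)),  D_k ≤ C₁φ_k.

**Lemma 5.** *The functions σ and D_k are continuous and computable on [0, 1], uniformly in e, Λ and k.*

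*Proof.* Consider the event that round i occurs, is at stage k, and passes a test. (For σ, replace "at stage k" by "at no active stage.") Up to null sets, this event and its complement are computably enumerable disjoint unions of elementary events. Each elementary event specifies a finite history of comparisons, possibly with the condition that one deviate lie in an interval with computable endpoints.

Given that the candidate of round i has F(X) = x, the probability of an elementary event is a computable continuous function of x. The partial sums for the event and its complement together increase to 1 at each x ∈ [0, 1], because rounds end almost surely. By Dini's theorem they do so uniformly. Thus the contribution of round i is computable to any uniform accuracy.

For l > k, the rounds after the nth contribute at most

Cη_l + C Pr(round n + 1 occurs and is not at a stage ≥ l).

This probability is computable in the same way, and it tends to zero as n → ∞ by (8). A search over l and n therefore certifies any desired accuracy. ∎

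*Proof of Theorem 1.* Take Λ = max(e, Λ₀), with Λ₀ so large that (10) gives σ < min f₁ for every e.

Define a partial recursive function ψ(e, j) as follows. Run machine e on the inputs 1, …, j − 1 and find k₁, …, k_{j−1}. For the automaton built from e, form

r_j = min(1, f_j − σ − D_{k₁} − ⋯ − D_{k_{j−1}}).

Search for a rational polygonal function φ such that

(11) r_j/(4C₁) < φ < r_j/(2C₁) on [0, 1],

and output it. By Lemma 5, these strict inequalities can be verified whenever they hold. The search thus succeeds if r_j > 0 on [0, 1].

By Kleene's recursion theorem [10], there is an e such that machine e computes j ↦ ψ(e, j). Use the automaton built from this e. There is no circularity, since the automaton exists and Lemma 5 holds for every e, whether or not machine e ever halts.

We have r₁ > 0. If r₁, …, r_j are positive, then φ_{k₁}, …, φ_{k_j} are defined, and D_{k_j} ≤ r_j/2 by (10) and (11). Since f_{j+1} ≥ f_j, it follows that r_{j+1} > 0. So every r_j is positive, and the density (9) is at most f almost everywhere. It remains to show that its integral is 1.

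Put δ_j = ∫ ωφ_{k_j}. If Σδ_j < ∞, then (11) gives r_j → 0 almost everywhere. By (1), the density (9) then equals f.

Suppose instead that Σδ_j = ∞. Each round at stage k_j delivers with probability at least cδ_j/ℓ_{k_j}, and leaves the stage in another way with probability at most 2/ℓ_{k_j}. A stay there ends in delivery with probability at least c′δ_j. Hence

1 ≥ c′ Σ_j δ_j Pr(stage k_j is reached).

By (8), the lower limit of these probabilities is at least the probability of never halting. That probability must therefore be zero. Again (9) has integral 1, and so equals f.

Finally, let a comparison algorithm generate f. Enumerate its halting histories, each consisting of the coin tosses and the complete order of the deviates drawn. Ranks and order statistics are independent, a fact also used in [8]. Given a history, F(X) is therefore a uniform order statistic. Consequently

f(x) = Σ_{i≥1} wᵢ x^{aᵢ}(1 − x)^{bᵢ},

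with computable sequences of integers aᵢ, bᵢ ≥ 0 and rationals wᵢ ≥ 0, where w₁ > 0. Condition (1) holds with ω = x^{a₁}(1 − x)^{b₁} and

f_j = w₁ + (ω + 1/j)⁻¹ Σ_{2≤i≤j} wᵢ x^{aᵢ}(1 − x)^{bᵢ}. ∎

**6. Two Registers Are Not Enough.** Now let F be uniform on (0, 1), and fix a two-register automaton, possibly randomized, that halts almost surely. Constants may depend on it. Include the order of the registers in the state.

The registers divide (0, 1) into three *gaps*. A *store* is a move that overwrites a register. Observe the automaton initially and after each store, and retain only the states so observed with positive probability. Given a finite history, the registers are two order statistics. Each retained state thus occurs with the registers in any prescribed open set of positions with positive probability.

The next *outcome* is either a delivery or a store. A store is specified by its gap, the register overwritten and the new state. Given these, the stored deviate is uniform in its gap.

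Between outcomes the automaton is a finite Markov chain whose transition probabilities are linear forms in the gap lengths, with nonnegative coefficients. Exit probabilities of a finite chain are ratios of sums of products of its transition probabilities [4, Chap. 6, §3]. So each outcome has a probability that is a ratio of polynomials in the gap lengths with nonnegative coefficients. In particular, whether a sequence of outcomes is possible depends only on the state. Keeping each stored deviate in the middle third of its gap shows that

(12) *if all gaps are at least 1/15, each fixed possible sequence of outcomes has probability at least c.*

Let Ω_j be the set of positions in which the two gaps other than the jth are at least 1/5, and let d be the length of the jth. On Ω_j, each possible outcome has probability ≍ d^ν for an integer ν ≥ 0, its *order*.

A *squeeze* of gap j is a store in that gap that overwrites one of its endpoints. It multiplies d by an independent uniform variable and preserves Ω_j.

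**Lemma 6.** *There is ϑ < 1 such that, from Ω_j, the next n outcomes are all squeezes of gap j with probability at most Cϑⁿ.*

*Proof.* Suppose that from some state every sequence of outcomes of order zero consists of such squeezes. Start there with d small. An outcome of positive order ever occurs with probability at most Σ_n Cd2⁻ⁿ < 1. Then the automaton fails to halt with positive probability, a contradiction.

So from each state a bounded sequence of outcomes of order zero ends the squeezing. That sequence has probability at least c throughout Ω_j. ∎

**Lemma 7.** *For each state, let h be the probability that the present content of the upper register is eventually delivered. On Ω₁, either h = 0 or h ≍ d^ν for an integer ν depending only on the state. The same holds for the lower register on Ω₃.*

*Proof.* Call that content x. A *route* is a possible sequence of squeezes of gap 1 followed by one further outcome. This last outcome either delivers x, or stores in another gap while keeping x and leaving its delivery possible. To deliver x the automaton must follow a route. If there is none, h = 0. Otherwise let ν be the least total order of a route.

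Following a fixed route of order ν, with all stored deviates in middle thirds, has probability at least cd^ν. It delivers x or leaves all gaps at least 1/15. By (12), h ≥ cd^ν.

For the upper bound, consider the outcomes up to and including the first that is not a squeeze of gap 1. Let u_ν(d) be the supremum of the probability that their total order is at least ν, over all states and all positions in Ω₁ with first gap at most d. For ν ≤ 0 this is 1. By Lemma 6 the expected number of these outcomes is bounded, and the gap only shrinks. Hence the first one of positive order has order i with probability at most Cdⁱ. Thus

u_ν(d) ≤ C Σ_{i≥1} dⁱ u_{ν−i}(d),

where only finitely many orders i occur. By induction, h ≤ u_ν(d) ≤ Cd^ν. ∎

*Proof of Theorem 2.* It suffices to take η ≤ 1/40. Let

J = [½ − η, ½ + η],  I₀ = [0.45, 0.55],  I = [¼, ¾].

One of the two initial deviates lies in J with probability at most 4η. Any other output enters by a store. Let y be the content of the register kept at that store.

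*First suppose y ∉ I,* say y < ¼. Condition on the past and on the outcome. The gap used has at most one endpoint in I. So if it meets J, it meets I₀ in an interval of length at least 1/40. For all x in that interval, the position (y, x) lies in Ω₁ with the same d = y. By Lemma 7, the probability that x is delivered varies over the interval by at most a constant factor. Hence

Pr(this deviate lies in J and is delivered) ≤ Cη Pr(this deviate is delivered).

Only one deviate is delivered, so the sum over all such stores is at most Cη.

*Now suppose y ∈ I.* Call a store *wide* if the register kept lies in I and the gap used has length at least 1/5. After a wide store, all gaps are at least 1/15 with probability at least ⅓. By (12), the automaton then halts within a bounded number of outcomes with probability at least c. The expected number of wide stores is therefore finite.

Let 𝒩 ⊂ Ω₂ consist of the positions in which both registers lie in I and the closed interval between them meets J. A store into J with y ∈ I produces a position in 𝒩. Go backward from it as long as the stores are squeezes of the middle gap made from 𝒩. This leads either to the initial position or to a store of one of two kinds:

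- a store in an outer gap that meets I, and so has length at least ¼;
- a store in a middle gap that meets J and has an endpoint outside I, and so has length at least 1/5.

Both kinds are wide. Thus the store into J is itself wide, or it belongs to a run of middle squeezes that begins in Ω₂ at the start or just after a wide store.

A wide store lands in J with probability at most 10η. After it, as at the start, the length d₀ of the middle gap has density at most 5. Each squeeze multiplies this length by an independent uniform U, and E U^{−1/2} = 2. A squeeze of a gap of length d lands in J with probability at most (2η/d)^{1/2}. Together with Lemma 6, this shows that the nth squeeze of the run occurs and lands in J with probability at most

C min(ϑⁿ, 2ⁿη^{1/2}).

The sum over n is at most Cη^α for some α ∈ (0, 1). Multiplying by one plus the expected number of wide stores proves (2).

For the last assertion, choose n ≥ 1 with probability 2⁻ⁿ and deliver the median of 4^{n²} + 1 deviates. This median has mean ½ and variance less than 4^{−n²}/4. By Chebyshev's inequality, the output lies within 2^{−n²} of ½ with probability at least (¾)2⁻ⁿ. This contradicts (2) as n → ∞. ∎

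**7. Examples.** Let 1 = a₀ ≥ a₁ ≥ ⋯ ≥ 0 be a computable sequence. Monahan's Algorithm F, with P = F and G the identity, generates the density proportional to Σ aₙ(−x)ⁿ. It is a comparison algorithm, because its first n Bernoulli deviates can be declared successes when V < aₙ, with V uniform and generated bit by bit. Each such density therefore has a three-register automaton.

Taking ω = 1 and f_j = f in Theorem 1 gives every computable positive continuous density on [0, 1]. These include the truncated normal and Cauchy densities, the density proportional to Γ(1 + x), and densities that are nowhere differentiable. The counterexample in Theorem 2 has an unbounded density. Whether two registers generate all computable positive continuous densities is not decided here.

The automata are not practical, since the first advance already has infinite mean. No construction can always achieve a finite mean, with any number of registers. Suppose that an automaton without coins makes at most M moves on average. Examining its first Mn moves determines Pr(F(X) ≤ ½) within 1/n, by a calculation primitive recursive in n. Diagonalization gives a computable number in (½, ¾) that has no such approximations. Write it as (4 − a)/(8 − 4a), with 0 < a < 1. This is Pr(F(X) ≤ ½) for the density proportional to 1 − ax. Three registers generate this two-term member of Monahan's family exactly, but no automaton without coins generates it in finite expected time.

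**References**

1. R. Cummings, D. Doty and D. Soloveichik, "Probability 1 computation with chemical reaction networks," *Natural Computing*, v. 15, 2016, pp. 245–261.
2. P. Flajolet, M. Pelletier and M. Soria, "On Buffon machines and numbers," *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2011; arXiv:0906.5560.
3. G. E. Forsythe, "Von Neumann's comparison method for random sampling from the normal and other distributions," *Math. Comp.*, v. 26, 1972, pp. 817–826.
4. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.
5. M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, v. 4, 1994, pp. 213–219.
6. A. R. Meyer and D. M. Ritchie, "The complexity of loop programs," *Proc. 22nd ACM National Conference*, 1967, pp. 465–469.
7. M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
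8. J. F. Monahan, "Extensions of von Neumann's method for generating random variables," *Math. Comp.*, v. 33, 1979, pp. 1065–1069.
9. E. Mossel and Y. Peres, "New coins from old: computing with unknown bias," *Combinatorica*, v. 25, 2005, pp. 707–724.
10. H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.
11. D. Soloveichik, M. Cook, E. Winfree and J. Bruck, "Computation with finite stochastic chemical reaction networks," *Natural Computing*, v. 7, 2008, pp. 615–633.
12. J. von Neumann, "Various techniques used in connection with random digits," *Nat. Bur. Standards Appl. Math. Ser.*, v. 12, 1951, pp. 36–38.
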